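# The Exact Duration–Accuracy Exponent for Learning LQR Control of Symmetric Networks from Compressed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** State compression shortens the computation in online learning control, but the data must still be collected. We determine how short the collection can be for symmetric networks with $m$ inputs and decay rates in $[1,\kappa]$. A deterministic learner applies an input of at most unit energy for a time $\tau=\rho(m+1)\log(1/\epsilon)$ and records the state with worst-case $\mathcal L_2$ error $\epsilon$. Its loss is the excess linear quadratic regulator (LQR) cost from the initial state and from the $m$ input directions. As $\epsilon\to0$, with $\kappa\to\infty$ and $\kappa=\epsilon^{-o(1)}$, the minimax loss over all network sizes is $\epsilon^{2\Psi(\rho)+o(1)}$, where
$$\Psi(\rho)=\tfrac2\pi\Big(\arcsin\sqrt\theta+\sqrt{\theta(1-\theta)}\Big),\qquad\theta=\min\{1,\pi\rho/2\}.$$
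The best exponent, $2$, is thus reached exactly when $\rho\ge2/\pi$. A pulse input and a convex fit in the compressed dimension attain the whole curve. The lower bound allows adaptive inputs and holds even for undirected consensus networks.

## I. Introduction

Off-policy iteration learns an LQR gain from one trajectory of an unknown plant [2], at a computational cost that grows quickly with the state dimension. Sadamoto, Chakrabortty and Imura [1] reduced this cost by projecting the trajectory onto its dominant singular vectors. Under stability and small-gain conditions, they bounded the square root of the true cost by that of the reduced cost plus a term linear in the compression error. That error is taken over all inputs of at most unit energy and over an infinite horizon.

Once the computation is fast, data collection dominates the delay. The power system example of [1] spends 18 seconds collecting and 6.1 seconds computing. Its consensus example records for 20 seconds, although the slowest time constant is about 79 seconds. A direction that is negligible in so short a record may matter later. It is therefore unclear what a small error *on the record* guarantees, and how much further the delay can be cut.

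Experiment length has long been studied in worst-case identification [3]–[5]. More recently, [6] determined the shortest experiment for exact data. Peregudin and Dinh [7] found exact minimal lengths for robust stabilization, and the order of the duration needed by slowly actuated plants, but not a full curve of accuracy against duration. For LQR, the loss is known to be quadratic in the parameter error [8], and statistical lower bounds are available [9], [10]. The bounds in [6]–[10] depend on the model dimension. None gives the trade-off between duration and precision for networks of unrestricted size.

In this paper we find this trade-off, with its exact exponent, for symmetric networks and deterministic learners. Observing each of the $m+1$ responses until it falls below $\epsilon$ would take time $(m+1)\log(1/\epsilon)$. We show that the fraction $2/\pi$ of this time suffices for loss $\epsilon^{2-o(1)}$, that no smaller fraction does, and what is lost below this threshold.

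The closest mathematical result is that of Brown and Grabovsky [11]. A completely monotone function known to accuracy $\epsilon$ on a fixed interval $[0,T]$ can be extrapolated to $t>T$ with sharp exponent $\frac2\pi\arcsin(T/t)$. Our upper bound uses a weighted form of this estimate, obtained by the classical two-constants method; see also [12]. That problem has neither inputs nor feedback. Our main work is to show that no input can extract several responses faster by overlapping them, and that state feedback cannot compensate for what was missed.

Section II states the problem and the main theorem. Sections III and IV prove the upper and lower bounds. Section V treats consensus networks, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\tau$ is the norm of $\mathcal L_2(0,\tau)$. Other signal norms are over $(0,\infty)$. The $\mathcal L_2$ and $\mathcal H_2$ norms of matrix functions use the Frobenius norm. We use the standard bound $\|f(s)\|\le\|f\|_{\mathcal H_2}/\sqrt{2\operatorname{Re}s}$. Coordinate vectors are $e_i$, and $a_+=\max\{a,0\}$. Constants $C$ and terms $o(1)$, as $\epsilon\to0$, are uniform in the network, its size and the input. They may depend on the fixed parameters $m,q,\rho,\eta$ below, and the $o(1)$ terms also on the function $\kappa(\epsilon)$.

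## II. Problem Setup

### A. Networks, Loss and Data

Consider
$$\Sigma:\quad\dot x=Ax+Bu,\qquad x(0)=x_0,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Put $M=m+1$, $D=[x_0\ B]=[d_0,\dots,d_m]$ and $G(s)=(sI-A)^{-1}D$. The cost is
$$J=\int_0^\infty\big(x^{\sf T}Qx+\|u\|^2\big)\,dt.$$

**Assumption 1.** $A=A^{\sf T}$ and $-\kappa I\preceq A\preceq-I$.

**Assumption 2.** $\|D\|\le1$ and $0\preceq Q\preceq qI$, where $q\ge1$ is fixed.

Let $J(F;d)$ be the cost of $u=-Fx$ from the initial state $d$, and let $J^\star(d)$ be the optimal cost. The loss of $F$ is
$$L(F)=\sum_{i=0}^m\big(J(F;d_i)-J^\star(d_i)\big).$$
This is the excess $\mathcal H_2$ cost for disturbances entering along $x_0$ or through the actuators. These directions generate the subspace that the compression in [1] aims to keep.

Let $\Gamma$ be the input-to-state operator on $\mathcal L_2$, so $\|\Gamma\|\le1$. Collect the optimal inputs from $d_0,\dots,d_m$ as the columns of $u^\star$, and those produced by $F$ as the columns of $u_F$. Since $J$ is quadratic in the input,
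$$u^\star=-(I+\Gamma^*Q\Gamma)^{-1}\Gamma^*Q\,e^{At}D,\tag{1}$$
$$\|u_F-u^\star\|_{\mathcal L_2}^2\le L(F)\le(1+q)\|u_F-u^\star\|_{\mathcal L_2}^2.\tag{2}$$
If $L(F)<\infty$, let $U_F$ be the Laplace transform of $u_F$ and put $S_F=I_M+\begin{bmatrix}0\\U_F\end{bmatrix}$. The closed-loop states have transform $GS_F$. Hence $U_F=-FGS_F$, which gives
$$S_F^{-1}=I_M+\begin{bmatrix}0\\FG\end{bmatrix}.\tag{3}$$

An experiment applies an input with $\|u\|_\tau\le1$. Its *record* is a pair $(P,\xi)$, where $P\in\mathbb R^{\hat n\times n}$ has orthonormal rows and
$$\|x-P^{\sf T}\xi\|_\tau\le\epsilon.\tag{4}$$
This covers compression ($\xi=Px$), measurement error ($P=I$), and their combination.

A *learner* knows $n,m,Q,\kappa,\tau,\epsilon$, but not $A$ or $D$. It is a deterministic rule that chooses $u$, possibly as a causal function of the record, and then returns a gain $F\in\mathbb R^{m\times n}$. Its computation is unrestricted. Let $L^\star(\tau,\epsilon,\kappa)$ be the infimum over learners of the worst-case loss, taken over all $n$, all $\Sigma$ and $Q$ satisfying Assumptions 1–2, and all records satisfying (4).

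### B. Main Result and Approach

Throughout, $\rho>0$ is fixed and
$$\ell=\log(1/\epsilon),\qquad\tau=\rho M\ell.$$
Define
$$\Psi(\rho)=\inf_{a>0}\Big(a+\frac2\pi\arctan\frac\rho a\Big).\tag{5}$$
For $\rho<2/\pi$ the minimizer satisfies $a^2=2\rho/\pi-\rho^2$. Otherwise the infimum is $1$, approached as $a\to0$. This gives the formula in the abstract.

**Theorem 1.** *Fix $m\ge1$, $q\ge1$ and $\rho>0$. Let $\epsilon\to0$, with $\kappa=\kappa(\epsilon)\to\infty$ and $\log\kappa=o(\ell)$. Then*
$$L^\star(\tau,\epsilon,\kappa)=\epsilon^{2\Psi(\rho)+o(1)}.$$

Observing each response for time $\rho\ell$ and ignoring the rest can leave a response error of order $\epsilon^\rho$. The exponent $\Psi$ is much larger than $\rho$ for short experiments, since $\Psi(\rho)\sim\sqrt{8\rho/\pi}$ as $\rho\to0$.

| $\rho$ | 0.05 | 0.1 | 0.2 | 0.4 | $\ge2/\pi$ |
|---|---|---|---|---|---|
| $\Psi(\rho)$ | 0.35 | 0.49 | 0.67 | 0.89 | 1 |

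The upper bound is a maximum principle in complex time. The lower bound is a maximum principle in complex frequency. Both lead to (5).

## III. Proposed Algorithm

### A. Pulse Exploration and a Reduced Fit

Write $\mathcal Iv(t)=\int_0^tv$.

---

**Algorithm 1**

**Data Collection:**

1. For $i=1,\dots,m$, apply $u=e_i/\sqrt m$ on $[i\rho\ell,\,i\rho\ell+1]$. Apply $u=0$ at all other times.

**Preconditioning:**

2. Obtain a record satisfying (4), for example by a truncated singular value decomposition.

**Gain Computation:**

3. Over symmetric $\hat A$ with $-\kappa I\preceq\hat A\preceq-I$, and over $\hat D=[\hat x_0\ \hat B]$ with $\|\hat D\|\le1$, minimize
$$\|\xi-\hat x_0-\hat A\mathcal I\xi-\hat B\mathcal Iu\|_\tau.$$
4. Compute the LQR gain $\hat F$ for $(\hat A,\hat B)$ with state weight $PQP^{\sf T}$. Return $F=\hat FP$.

---

Step 3 is a convex program whose size depends on $\hat n$ and $m$, and not on $n$.

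### B. Extrapolation Beyond the Record

**Lemma 1.** *Let $g$ be an entire vector function with $\|g(t)\|\le Ce^{-\operatorname{Re}t}$ for $\operatorname{Re}t\ge0$. If $\|g\|_{\rho\ell-1}\le\epsilon^{1-o(1)}$, then $\|g\|_{\mathcal L_2}\le\epsilon^{\Psi(\rho)-o(1)}$.*

*Proof.* Put $T=\rho\ell-2$ and $\phi(t)=g(t+\cdot)/C\in\mathcal L_2(0,1)$. Then $\|\phi(t)\|\le e^{-\operatorname{Re}t}$ on the right half-plane. On $[0,T]$ we have $\|\phi(t)\|\le e^{-\ell'}$, with $\ell'=(1-o(1))\ell$.

For $\operatorname{Re}w>0$ let $t(w)=\sqrt{w^2+T^2}$. This maps the right half-plane into itself. It sends the segment $\mathrm i[-T,T]$ to $[0,T]$, and the rest of the imaginary axis to the imaginary axis.

Since $t(w)-w$ is bounded, the analytic function $e^w\phi(t(w))$ is bounded. Its norm is at most $e^{-\ell'}$ on the segment and at most $1$ on the rest of the axis. The harmonic measure of the segment at $w>0$ is $\frac2\pi\arctan(T/w)$. The two-constants theorem [13], applied to the logarithm of the norm, gives
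$$\|\phi(t(w))\|\le\exp\Big(-w-\frac{2\ell'}\pi\arctan\frac Tw\Big)\le e^{-\ell'\Psi(T/\ell')}.$$
As $\Psi$ is continuous and at most $1$, we obtain $\|\phi(t)\|\le\epsilon^{\Psi(\rho)-o(1)}$ for all $t\ge0$. Sum over the integers $0\le t\le2\ell$, and use the exponential decay beyond $2\ell$. $\square$

**Lemma 2.** *Under Assumptions 1–2, let $\log\kappa=o(\ell)$ and $\Delta(t)=e^{At}D-P^{\sf T}e^{\hat At}\hat D$. Then*
$$\delta:=\|\Delta\|_{\mathcal L_1}+\|\Delta\|_{\mathcal L_2}\le\epsilon^{\Psi(\rho)-o(1)}.$$

*Proof.* The pair $(PAP^{\sf T},PD)$ is feasible in Step 3. With $e=P^{\sf T}\xi-x$, its residual is $P(e-A\mathcal Ie)$. The minimal residual therefore has norm at most $(1+\kappa\tau)\epsilon$.

Let $\hat\xi$ be the trajectory of the fitted model under the same input. The difference $\xi-\hat\xi$ is the residual filtered by $s(sI-\hat A)^{-1}$, whose $\mathcal H_\infty$ norm is at most $1$. Hence
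$$\|x-P^{\sf T}\hat\xi\|_\tau\le(2+\kappa\tau)\epsilon=\epsilon^{1-o(1)}.$$

Put $t_0=0$ and $t_i=i\rho\ell+1$ for $i\ge1$. The input vanishes for time at least $\rho\ell-1$ after each $t_i$, and both states are bounded by $1+\sqrt m$. Thus Lemma 1 applies to
$$g_i(t)=e^{At}x(t_i)-P^{\sf T}e^{\hat At}\hat\xi(t_i).$$
The columns of $\Delta$ satisfy $\Delta_0=g_0$ and, by variation of constants,
$$\int_t^{t+1}\Delta_i=\sqrt m\,\big(g_i(t)-g_{i-1}(t+t_i-t_{i-1})\big),\qquad i\ge1.$$
Add $\lceil2\ell\rceil$ consecutive translates of this identity, and use $\|\Delta(t)\|\le2e^{-t}$ for the remainder. It follows that $\chi(t)=\int_t^\infty\Delta_i$ satisfies $\|\chi\|_{\mathcal L_2}\le\epsilon^{\Psi(\rho)-o(1)}$.

For each fixed $j\ge2$, the Landau–Kolmogorov inequality on the half-line [14] states that
$$\|\chi'\|_{\mathcal L_2}\le C_j\|\chi\|_{\mathcal L_2}^{1-1/j}\|\chi^{(j)}\|_{\mathcal L_2}^{1/j}.$$
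By Hölder's inequality it holds for vector functions with the same constant. Here $\|\chi^{(j)}\|_{\mathcal L_2}\le2\kappa^{j-1}$. Since $j$ is arbitrary, the $\mathcal L_2$ bound follows. Finally, $\|\Delta\|_{\mathcal L_1}\le\sqrt{2\ell}\,\|\Delta\|_{\mathcal L_2}+C\epsilon^2$. $\square$

### C. Closed-Loop Performance

The next step is the quadratic certainty-equivalence principle of [8], applied to responses instead of parameters.

**Theorem 2.** *Let Assumptions 1–2 hold and $\log\kappa=o(\ell)$. For small $\epsilon$ and every record satisfying (4), Algorithm 1 returns a gain with $A-BF$ Hurwitz and*
$$L(F)\le\epsilon^{2\Psi(\rho)-o(1)},$$
*uniformly in $n$ and $\hat n$.*

*Proof.* Put $\hat G=P^{\sf T}(sI-\hat A)^{-1}\hat D$, and let a subscript $B$ select the last $m$ columns. Both the $\mathcal H_2$ and the $\mathcal H_\infty$ norm of $G-\hat G$ are at most $\delta$.

Comparison with $u=0$ bounds the reduced Riccati solution by $q/2$, so $\|F\|\le q/2$. Kalman's return-difference inequality [15] gives $\|(I+F\hat G_B)^{-1}\|_{\mathcal H_\infty}\le1$. For $\delta\le1/q$, therefore, $I+FG_B$ is invertible on the closed right half-plane, with inverse bounded by $2$. Since
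$$\det(sI-A+BF)=\det(sI-A)\det(I+FG_B),$$
the matrix $A-BF$ is Hurwitz.

The optimal inputs $\hat u$ of the fitted model have transform $-(I+F\hat G_B)^{-1}F\hat G$, while $U_F=-(I+FG_B)^{-1}FG$. Hence $\|u_F-\hat u\|_{\mathcal L_2}\le C\delta$.

The inputs $\hat u$ are also given by (1), with $\Gamma$ and $e^{At}D$ each changed by at most $\delta$. The inverse in (1) has norm at most $1$ for both models, so $\|\hat u-u^\star\|_{\mathcal L_2}\le C\delta$. Now apply (2) and Lemma 2. $\square$

## IV. Optimality Analysis

For any input, we construct a state direction that is almost unexcited during the experiment but has a much larger impulse response. We then use it to build two networks that need different gains. Put $\sigma=1/\tau$ and $\omega_k=2\pi k/\tau$.

### A. An Interpolation Problem

**Lemma 3.** *Let $Y$ be subharmonic on $\mathbb C$, with*
$$Y(s)\le1+\rho(\operatorname{Re}s)_+\ \text{ on }\mathbb C,\qquad Y\le0\ \text{ on }(-\infty,-1].$$
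*Then $Y(\sigma)\le\Psi(\rho)+o(1)$ as $\sigma\downarrow0$, uniformly in $Y$.*

*Proof.* Fix $a>0$. For $\operatorname{Re}w>0$ let $\varpi(w)$ be the harmonic measure of $\mathrm i[-\rho,\rho]$, and define
$$s(w)=\frac{a^2-w^2}{w\sqrt{w^2+\rho^2}},\qquad Z(w)=Y(s(w))-\operatorname{Re}\frac{a^2}w-\varpi(w).$$
The function $Z$ is subharmonic. Consider a boundary point $w=\mathrm iy$.

- If $0<|y|<\rho$, then $s$ is imaginary and $\varpi=1$.
- If $|y|>\rho$, then $s=-(a^2+y^2)/(|y|\sqrt{y^2-\rho^2})\le-1$ and $\varpi=0$.

In both cases $\limsup Z\le0$.

Near $0$ we have $\rho s(w)=a^2/w+O(|w|)$, and at infinity $s(w)\to-1$. So $Z$ is bounded above near these two points. Near $\pm\mathrm i\rho$ we have $Z\le O(|w\mp\mathrm i\rho|^{-1/2})$. Subtract a small positive multiple of
$$\operatorname{Re}\big[w^{3/4}+w^{-3/4}+(w-\mathrm i\rho)^{-3/4}+(w+\mathrm i\rho)^{-3/4}\big],$$
apply the maximum principle, and let the multiple tend to zero. This gives $Z\le0$.

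As $w\uparrow a$ along the real axis, $s(w)\downarrow0$, and $a^2/w+\varpi(w)$ tends to $a+\frac2\pi\arctan(\rho/a)$. Take the infimum over $a$. $\square$

The next proof combines a maximum-volume choice of nodes, as for Fekete points, with the Blaschke–Potapov products of tangential interpolation [16].

**Lemma 4.** *Fix $\kappa_0>0$ and put $\Omega=\mathbb C\setminus(-\infty,-1]$. Let unit vectors $v_k\in\mathbb C^M$ be given for $|\omega_k|\le\kappa_0$. There is an analytic $f:\Omega\to\mathbb C^M$, continuous up to each side of the cut, such that*
$$\|f\|\le1\ \text{ on }\Omega,\qquad|v_k^{\sf T}f(\mathrm i\omega_k)|\le\epsilon,\qquad\|f(\sigma)\|\ge\epsilon^{\Psi(\rho)+o(1)}.$$
*The term $o(1)$ is uniform in the $v_k$.*

*Proof.* Identify $\Omega$ with the unit disc through $z=(\sqrt{s+1}-1)/(\sqrt{s+1}+1)$. Let $z_k$ correspond to $\mathrm i\omega_k$. Let $b_z$ be the Blaschke factor vanishing at $z$, and let $H^2$ be the $\mathbb C^M$-valued Hardy space of the disc.

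*Choice of nodes.* Let $K_k\in H^2$ represent the functional $f\mapsto v_k^{\sf T}f(z_k)$. Choose a set $\mathcal K$ of indices, possibly empty, that maximizes
$$\epsilon^{-2|\mathcal K|}\det\operatorname{Gram}(K_k:k\in\mathcal K).$$
Adding a vector multiplies a Gram determinant by its squared distance from the previous span. Maximality therefore has two consequences.

(a) For $k\notin\mathcal K$, the vector $K_k$ is within $\epsilon$ of the span of the selected vectors.

(b) For $k\in\mathcal K$, the vector $K_k$ is at least $\epsilon$ from the span of the other selected vectors. Hence some $\phi_k\in H^2$ has norm at most $1/\epsilon$ and satisfies $v_j^{\sf T}\phi_k(z_j)=\delta_{jk}$ for $j\in\mathcal K$.

The orthogonal complement of the selected vectors is $\Theta H^2$, where $\Theta$ is a rational matrix function, analytic in the disc and unitary on the circle, with
$$\det\Theta=b:=\prod_{k\in\mathcal K}b_{z_k}.$$
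To see this, impose the conditions one at a time. The current $\Theta$ is invertible at a new node $z_k$. The new condition on $\Theta g$ thus reads $\Pi g(z_k)=0$ for a rank-one orthogonal projector $\Pi$. It multiplies $\Theta$ on the right by $I-\Pi+b_{z_k}\Pi$.

*A bound on $\Theta^{-1}$.* Let $z$ correspond to a point on one of the circles $|s-\mathrm i\omega_k|=\sigma$, $k\in\mathcal K$. These circles lie in a fixed compact subset of $\Omega$, at distance at least $\sigma$ from all nodes. Thus $|b_z(z_j)|\ge\sigma/C$ for all $j\in\mathcal K$. For a unit vector $v$, put
$$g=v-\sum_{j\in\mathcal K}(v_j^{\sf T}v)\,\frac{b_z}{b_z(z_j)}\,\phi_j.$$
By (b), $g\in\Theta H^2$. Also $g(z)=v$, and $\|g\|_{H^2}\le C\ell^2/\epsilon$ because $|\mathcal K|\le C\ell$. Multiplication by $\Theta$ is an isometry, and evaluation at $z$ is uniformly bounded. Therefore $\|\Theta(z)^{-1}\|\le C\ell^2/\epsilon$, and
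$$|b|^{-1}\le(C\ell^2/\epsilon)^M\tag{6}$$
on the circles. By the maximum principle, (6) also holds outside them.

*A bound on the determinant.* Return to the variable $s$, set $|b|=1$ on the cut, and let
$$Y(s)=\log\big|(e^{s\tau}-1)/b(s)\big|.$$
The zeros of $b$ are simple and are zeros of $e^{s\tau}-1$, so $Y$ is subharmonic on $\Omega$. Near the cut, $-\log|b|$ is continuous and nonnegative, vanishes on the cut, and is harmonic off it. Hence $Y$ is subharmonic on $\mathbb C$. Clearly $Y\le0$ on the cut.

Using (6) outside the circles and the maximum principle inside them, we get
$$Y(s)\le M\ell'+\tau(\operatorname{Re}s)_+,\qquad\ell\le\ell'=\ell+O(\log\ell).$$
Lemma 3 applies to $Y/(M\ell')$. Since $e^{\sigma\tau}-1>1$, it gives $|b(\sigma)|\ge\epsilon^{M\Psi(\rho)+o(1)}$.

Finally, choose a unit vector $v$ with $\|\Theta(\sigma)v\|\ge|b(\sigma)|^{1/M}$, and put $f=\Theta v$. Then $\|f\|\le1$ pointwise, and $f$ is a unit vector of $H^2$ orthogonal to the selected vectors. The remaining conditions follow from (a). $\square$

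### B. A Direction That the Experiment Misses

Fix $0<\eta<1/4$. If $\Psi(\rho)<1$, take $\eta$ so small that $\Psi(\rho)+2\eta<1$. Put $\kappa_0=1+(4/\eta)^3$.

Let $T_N$ be the Chebyshev polynomial of degree $N$ for the interval $[1,\kappa_0]$, with maximum modulus $1$ there. Denote its zeros by $\lambda_1<\dots<\lambda_N$. Take the least $N$ with $|T_N(0)|\ge\epsilon^{-2}$; it is of order $\ell$.

The *nominal network* $\Sigma_0$ has states $\alpha\in\mathbb R^m$, $x_{[1]},\dots,x_{[N]}\in\mathbb R^M$ and $\zeta\in\mathbb R$:
$$\begin{aligned}\dot\alpha&=-2\alpha+\tfrac12u,&\alpha(0)&=0,\\ \dot x_{[j]}&=-\lambda_jx_{[j]}+\tfrac1{2\sqrt N}\begin{bmatrix}0\\u\end{bmatrix},\qquad&x_{[j]}(0)&=\tfrac1{2\sqrt N}\begin{bmatrix}1\\0\end{bmatrix},\\ \dot\zeta&=-2\zeta,&\zeta(0)&=0.\end{aligned}$$
Its state weight is $x^{\sf T}Qx=\frac12\|\alpha+e_1\zeta\|^2$. Assumptions 1–2 hold with $\kappa=\kappa_0$ and $q=1$, and nothing here depends on the learner. In the rest of this section, $A,B,D,G,x$ refer to $\Sigma_0$.

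**Lemma 5.** *For small $\epsilon$ and every input with $\|u\|_\tau\le1$, there is a real vector $p$, supported on the blocks $x_{[j]}$, such that $r=p^{\sf T}x$ and $h(t)=p^{\sf T}e^{At}D$ satisfy*
$$p^{\sf T}D=0,\quad\|p\|\le\epsilon^\eta,\quad\|r\|_\tau+\|\dot r\|_\tau\le\epsilon^{1+\eta},\quad\|h\|_{\mathcal L_2}\ge\epsilon^{\Psi(\rho)+4\eta}.$$

*Proof.* It suffices to find a complex $p$ with $p^{\sf T}D=0$ and
$$\|p\|\le C\ell,\qquad\|r\|_\tau+\|\dot r\|_\tau\le C\epsilon\sqrt\ell,\qquad\|h\|_{\mathcal L_2}\ge\epsilon^{\Psi(\rho)+\eta+o(1)}.\tag{7}$$
Indeed, the real or the imaginary part of $\epsilon^{2\eta}p$ then works. If $\Psi(\rho)=1$, choose $p$ on the first entries of $x_{[1]}$ and $x_{[N]}$ so that $r=\epsilon(e^{-\lambda_1t}-e^{-\lambda_Nt})$. From now on assume $\Psi(\rho)<1$.

*Step 1: a rational function.* Define
$$V_k=\begin{bmatrix}1\\\int_0^\tau u(t)e^{-\mathrm i\omega_kt}dt\end{bmatrix},\qquad\|V_k\|^2\le1+\tau.$$
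Take $f$ from Lemma 4 with $v_k=V_k/\|V_k\|$, and put
$$f_1(s)=f(s)\exp\big(-\eta\ell(s+1)^{1/3}\big).$$
Then $\|f_1(\sigma)\|\ge\epsilon^{\Psi(\rho)+\eta+o(1)}$. Since $\operatorname{Re}(s+1)^{1/3}\ge\frac12|s+1|^{1/3}$ on $\Omega$,
$$\|f_1(s)\|\le\exp\Big(-2\ell\Big(\frac{|s+1|}{\kappa_0-1}\Big)^{1/3}\Big).\tag{8}$$

Cauchy's formula gives $f_1(s)=\int_1^\infty\nu(\lambda)(s+\lambda)^{-1}d\lambda$, where $\nu$ is the jump across the cut divided by $2\pi\mathrm i$. By (8),
$$\int_1^\infty\nu=\lim_{s\to+\infty}sf_1(s)=0,\qquad\int_1^\infty\|\nu\|\le C,\qquad\int_{\kappa_0}^\infty\lambda\|\nu\|\le C\epsilon^2.$$

Let $l_j$ be the Lagrange basis polynomials for the nodes $\lambda_j$. They are bounded by $2$ on $[1,\kappa_0]$, because $l_j=\frac1N\big(1+2\sum_{k=1}^{N-1}T_k(\lambda_j)T_k\big)$. Put
$$\nu_j=\int_1^\infty l_j(\min\{\lambda,\kappa_0\})\,\nu(\lambda)\,d\lambda,\qquad f_2(s)=\sum_{j=1}^N\frac{\nu_j}{s+\lambda_j}.$$
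Then $\sum_j\nu_j=0$ and $\|\nu_j\|\le C$.

Let $\operatorname{Re}s\ge0$. The error in interpolating $\lambda\mapsto(s+\lambda)^{-1}$ is $T_N(\lambda)/\big(T_N(-s)(s+\lambda)\big)$, and
$$|T_N(-s)|=|T_N(0)|\prod_j|1+s/\lambda_j|\ge\epsilon^{-2}|1+s/\lambda_1|.$$
Replacing $\lambda>\kappa_0$ by $\kappa_0$ changes $(s+\lambda)^{-1}$ by at most $\lambda/|s+1|^2$. Consequently
$$\|f_2(s)-f_1(s)\|\le C\epsilon^2/(1+|s|^2).$$
Using Lemma 4 for $|\omega_k|\le\kappa_0$ and (8) for the other $k$, we obtain
$$|V_k^{\sf T}f_2(\mathrm i\omega_k)|\le\frac{C\epsilon\sqrt\ell}{1+\omega_k^2}\quad(k\in\mathbb Z),\qquad\|f_2(\sigma)\|\ge\epsilon^{\Psi(\rho)+\eta+o(1)}.\tag{9}$$

*Step 2: the output is small on the window.* Let $r_j$ solve
$$\dot r_j=-\lambda_jr_j+\nu_j^{\sf T}\begin{bmatrix}0\\u\end{bmatrix},\qquad r_j(0)-r_j(\tau)=\nu_j^{\sf T}\begin{bmatrix}1\\0\end{bmatrix}.$$
The solution is unique and $|r_j(0)|\le C$, because $1-e^{-\lambda_j\tau}\ge1/2$. Let the $j$th block of $p$ be $2\sqrt N\nu_j$, with its first entry replaced by $2\sqrt N\,r_j(0)$. Then $\|p\|\le C\ell$ and $r=\sum_jr_j$.

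Integration by parts gives
$$\int_0^\tau r(t)e^{-\mathrm i\omega_kt}dt=V_k^{\sf T}f_2(\mathrm i\omega_k).$$
Moreover $r(0)=r(\tau)$, since $\sum_j\nu_j=0$. Parseval's identity and (9) now yield
$$\|r\|_\tau^2+\|\dot r\|_\tau^2\le\frac{C\epsilon^2\ell}\tau\sum_k\frac1{1+\omega_k^2}\le C\epsilon^2\ell.$$

*Step 3: the impulse response is large.* Write $h=[h_0\ h_B]$ and extend $u$ by zero after $\tau$. The inverse Laplace transform of $f_2^{\sf T}$ is
$$\big[\,h_0(t)-r(\tau+t)\quad h_B(t)\,\big].$$
As $r=h_0+h_B*u$, we have $\|r\|_{\mathcal L_2}\le(1+\sqrt\tau)\|h\|_{\mathcal L_2}$. Hence
$$\|f_2(\sigma)\|\le\|f_2\|_{\mathcal H_2}/\sqrt{2\sigma}\le C\ell\,\|h\|_{\mathcal L_2}.$$
Together with (9), this proves (7).

It remains to arrange $p^{\sf T}D=0$. At present $p^{\sf T}D=[r(0)\ \ 0]$, and $|r(0)|\le C(\|r\|_\tau+\|\dot r\|_\tau)\le C\epsilon\sqrt\ell$. Subtract $2\sqrt N\,r(0)$ from the first entry of the first block of $p$. This subtracts $r(0)e^{-\lambda_1t}$ from both $r$ and $h_0$. It preserves (7), because $\Psi(\rho)+\eta<1$. $\square$

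### C. Two Networks with One Record

**Theorem 3.** *Fix $m,\rho$, and let $\eta,\kappa_0,Q$ be as in Section IV-B. For all small $\epsilon$ and every learner, there are two networks $\Sigma_\pm$ of dimension $O(\ell)$, satisfying Assumptions 1–2 with $\kappa=\kappa_0$, for which the following hold.*

*i) They admit a common record satisfying (4) under the learner's input.*

*ii) Every gain $F$ has loss at least $\epsilon^{2\Psi(\rho)+10\eta}$ on one of them.*

*If the input is fixed in advance, the record can be taken noise-free: $\xi=Px$, where $P$ deletes one coordinate.*

*Proof.* Run the learner on $\Sigma_0$ with the exact record $(I,x)$. Let $u$ be its input, and take $p$ from Lemma 5. Define
$$\mu=\sqrt{33/8},\qquad c=(\mu I-A)p,\qquad y=c^{\sf T}x,\qquad H(s)=p^{\sf T}G(s).$$
Since $p^{\sf T}D=0$, for every input we have
$$y=\mu r-\dot r,\qquad c^{\sf T}G(s)=(\mu-s)H(s).\tag{10}$$

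*The common record.* Let $e_\zeta$ be the coordinate vector of $\zeta$. It is orthogonal to $c$, and $0<\|c\|\le C\epsilon^\eta$. Let $O_\pm$ rotate the plane of $c$ and $e_\zeta$ by the angles $\pm\arcsin\|c\|$, with $O_+$ turning $c$ toward $e_\zeta$. Define $\Sigma_\pm$ by the pair $(O_\pm AO_\pm^{\sf T},O_\pm D)$. Its trajectory is $O_\pm x$.

The nominal state has $\zeta=0$. Thus $O_\pm x$ has the same $\alpha$ as $x$, its last coordinate is $\pm y$, and
$$\|O_\pm x-x\|\le\sqrt2\,|y|,\qquad O_+x-O_-x=2y\,e_\zeta.\tag{11}$$
For the learner's input, $\|y\|_\tau\le C\epsilon^{1+\eta}$. So $(I,x)$ is an admissible record for both networks, and on it the learner again chooses $u$. For an input fixed in advance, deleting the last coordinate also gives a common record, with error $\|y\|_\tau$. This proves i) and the final assertion.

*Approximate optimal gains.* We work in nominal coordinates. On $\Sigma_\pm$, a gain $F$ acts as $F_\pm=FO_\pm$, and the running cost is $\frac12\|\alpha\pm e_1y\|^2+\|u\|^2$. Define
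$$W_\pm(x)=4(\mu-2)\|\alpha\|^2\pm\alpha_1r,\qquad F^\circ_\pm x=2(\mu-2)\alpha\pm\tfrac14e_1r.$$
From (10) and $4(\mu^2-4)=\frac12$, direct expansion gives
$$\dot W_\pm+\tfrac12\|\alpha\pm e_1y\|^2+\|u\|^2=\|u+F^\circ_\pm x\|^2+\tfrac12y^2-\tfrac1{16}r^2.$$
Hence, for any $u\in\mathcal L_2$ and any initial state $d_i$,
$$J=W_\pm(d_i)+\|u+F_\pm^\circ x\|_{\mathcal L_2}^2+\tfrac12\|y\|_{\mathcal L_2}^2-\tfrac1{16}\|r\|_{\mathcal L_2}^2.\tag{12}$$

We have $\|F^\circ_\pm\|\le\frac12$, so these gains are stabilizing. Denote their inputs by $u^\circ_\pm$ and their matrices $S_F$ by $S^\circ_\pm$. By (3), $\|S^\circ_\pm\|\le2$ and $\|(S^\circ_\pm)^{-1}\|\le\frac32$ on the right half-plane.

At $u_\pm^\circ$, the second term of (12) has zero gradient. The gradients of the last two terms, collected over all $d_i$, form the projection onto $\mathcal H_2$ of
$$\big(|\mu-\mathrm i\omega|^2-\tfrac18\big)\,H_B^*\,H\,S^\circ_\pm,$$
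where all functions are evaluated at $\mathrm i\omega$. Now $s^2H=p^{\sf T}A\,sG$ and $\|sG\|_{\mathcal H_\infty}\le1$, so $(1+\omega^2)\|H(\mathrm i\omega)\|\le C\|p\|$. The gradient therefore has norm at most $C\epsilon^\eta\|h\|_{\mathcal L_2}$. The Hessian of $J$ is at least $2I$, so the optimal inputs satisfy
$$\|u^\circ_\pm-u^\star_\pm\|_{\mathcal L_2}\le C\epsilon^\eta\|h\|_{\mathcal L_2}.\tag{13}$$

*No gain serves both networks.* Suppose that $F$ has loss at most $\epsilon^{2\eta}\|h\|_{\mathcal L_2}^2$ on both. By (2) and (13),
$$\gamma:=\max_\pm\|S_{F_\pm}-S^\circ_\pm\|_{\mathcal H_2}\le C\epsilon^\eta\|h\|_{\mathcal L_2}.$$
For $\operatorname{Re}s\ge\sigma$ and small $\epsilon$, this gives $\|S_{F_\pm}-S^\circ_\pm\|\le\gamma/\sqrt{2\sigma}\le\frac13$. Hence $\|S_{F_\pm}^{-1}\|\le3$ there. By (3),
$$\begin{bmatrix}0\\(F_\pm-F^\circ_\pm)G\end{bmatrix}=S_{F_\pm}^{-1}\big(S^\circ_\pm-S_{F_\pm}\big)(S^\circ_\pm)^{-1}.$$
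Thus $(F_\pm-F^\circ_\pm)G$ has $\mathcal L_2(d\omega/2\pi)$ norm at most $5\gamma$ on every line $\operatorname{Re}s=\sigma'\ge\sigma$.

Subtract the expressions for the two signs and take the first row. By (10) and (11), the result is
$$-\tfrac12\big(1-\beta(\mu-s)\big)H(s),\qquad\beta:=4e_1^{\sf T}Fe_\zeta\in\mathbb R.$$
The identity
$$(\mu-\sigma)\big(1-\beta(\mu-2\sigma)\big)-(\mu-2\sigma)\big(1-\beta(\mu-\sigma)\big)=\sigma$$
shows that $|1-\beta(\mu-\sigma')|\ge\sigma/(2\mu)$ for some $\sigma'\in\{\sigma,2\sigma\}$. Since $\beta$ is real, the same lower bound holds along the whole line $\operatorname{Re}s=\sigma'$. By Plancherel's theorem,
$$\frac\sigma{2\mu}\,\|e^{-2\sigma t}h\|_{\mathcal L_2}\le20\gamma\le C\epsilon^\eta\|h\|_{\mathcal L_2}.\tag{14}$$

On $[0,3\ell]$, the weight $e^{-2\sigma t}$ is at least the constant $e^{-6/(\rho M)}$. Beyond $3\ell$, the norm of $h$ is at most $\epsilon^3$, whereas $\|h\|_{\mathcal L_2}\ge\epsilon^2$. So (14) implies $\sigma\le C\epsilon^\eta$, which is false for small $\epsilon$.

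One of the two losses therefore exceeds $\epsilon^{2\eta}\|h\|_{\mathcal L_2}^2\ge\epsilon^{2\Psi(\rho)+10\eta}$. $\square$

*Proof of Theorem 1.* Theorem 2 gives the upper bound. For each small fixed $\eta$, eventually $\kappa\ge\kappa_0$, and Theorem 3 gives $L^\star\ge\epsilon^{2\Psi(\rho)+10\eta}$. Let $\eta\to0$. $\square$

For $\rho<2/\pi$, a compression error of $\epsilon$ on the record thus cannot certify a loss of order $\epsilon^2$, however the compressed data are processed. This remains true when the deployed gain may use the full state.

## V. Extension to Consensus Networks

The hard networks can be realized with nonnegative edge weights, as in the consensus model of [1]. Consider
$$\dot x_i=\sum_ja_{ij}(x_j-x_i)+b_i^{\sf T}u,\qquad a_{ij}=a_{ji}\ge0,\tag{15}$$
where an input may act on many nodes. This system is semi-stable, with $A\mathbf 1=0$.

**Proposition 1.** *Theorem 1 remains true if Assumption 1 is replaced by the following conditions: the network is connected and has the form (15), the nonzero eigenvalues of $-A$ lie in $[1,\kappa]$, and $Q\mathbf 1=0$.*

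*Proof.* For the upper bound, remove the consensus direction as in [1, Sec. V]. Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. The state $V^{\sf T}x$ obeys a system satisfying Assumptions 1–2 and determines the state cost. Its record $V^{\sf T}P^{\sf T}\xi$ has error at most $\epsilon$, so Theorem 2 applies.

For the lower bound we use Gremban's double cover [17]. Let $(A',D')$ describe any of $\Sigma_0,\Sigma_+,\Sigma_-$, of dimension $n=O(\ell)$. The nominal matrix is diagonal, and its entries are at most $-1-1/(C\ell^2)$, since $\lambda_1=1+(\kappa_0-1)\sin^2(\pi/(4N))$. The rotations change it by at most $C\epsilon^\eta$ in norm. For small $\epsilon$, therefore,
$$\gamma_i:=-A'_{ii}-\sum_{j\ne i}|A'_{ij}|\ge1.$$

Take two copies of the nodes and add the following edge weights.

- If $i\ne j$ and $A'_{ij}>0$, join $i$ and $j$ within each copy with weight $A'_{ij}$.
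- If $i\ne j$ and $A'_{ij}<0$, join $i$ in each copy to $j$ in the other with weight $|A'_{ij}|$.
- Join the two copies of $i$ with weight $(\gamma_i-1)/2$.
- Join every pair of nodes with weight $1/(2n)$.

The last group makes all nonzero Laplacian eigenvalues at least $1$. Weighted degrees are at most $\kappa_0$, so all eigenvalues are at most $2\kappa_0$.

Put $E=\frac1{\sqrt2}\begin{bmatrix}I\\-I\end{bmatrix}$. The new state matrix $\tilde A$ satisfies $\tilde AE=EA'$. Take $\tilde D=ED'$ and $\tilde Q=EQE^{\sf T}$, so that $\tilde Q\mathbf 1=0$. Trajectories and records are carried over by the isometry $E$, and a gain $\tilde F$ has the same loss as $\tilde FE$ has on the original network. The proof of Theorem 3 therefore applies. $\square$

## VI. Conclusion

For symmetric networks and undirected consensus networks, we determined the exponent of the best worst-case LQR loss that a deterministic learner can reach from a record of given duration and accuracy. In the regime of Theorem 1, loss $\epsilon^{2-o(1)}$ requires $\frac2\pi(m+1)\log(1/\epsilon)$ time constants of data to leading order, regardless of computing speed. Pulsing one input at a time attains the optimal exponent for every $\rho$.

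The results have several limits. They are asymptotic in $\epsilon$, and the exact exponent for fixed $\kappa$ is not determined. The lower bound concerns the loss summed over $x_0$ and the input directions. For random exploration it holds for each realization, with networks that depend on that realization. The projection in Theorem 3 meets the error bound but need not be a singular value truncation. Finally, Algorithm 1 fits a reduced model, and we do not know whether the model-free iteration of [1] attains the same exponent.
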